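# On the Depth Dependence of Structural Stability for Graph Attention: Smooth Scores versus LeakyReLU

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability bounds for standard attention networks multiply one constant per layer, so they grow exponentially with depth even relative to the size of the outputs. We show when this growth is real. If the attention scores are smooth and their strength is below an absolute constant, $k$ edge flips move the output of an $L$-layer network by $O(\sqrt{kL})$ output radii in Frobenius norm. This holds for every graph, width and number of heads, and the order is attained. For single-head dot-product attention of strength $A<1/2$, the normalized row-wise Lipschitz constant is at most $(1-2A)^{-1/2}$ at every depth, whereas for $A>1$ it can grow like $A^L$. GATv1 has no such stable phase. The corner of LeakyReLU makes it exponentially unstable at every positive strength, with an exponent of exact order $A^2$ for small $A$. On $N$ nodes, one edge flip can bring its drift within a logarithmic factor of the trivial bound in $O(\log N)$ layers.

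## 1 Introduction and Motivation

A graph neural network (GNN) is usually run on a graph that is only approximately known. Stability theory asks how far its representations can move when edges are added or removed [2, 3, 4]. Gany et al. [1] observed that an answer is useful only if it beats a bound on the diameter of the set of possible outputs. Their bound for single-head GATv1 [5] never does. They asked for bounds based on the attention mass of the changed edges, and for an extension to several heads.

The main obstacle is depth. Lipschitz bounds for one attention layer are well developed [7, 8, 9]. However, a layer need not be nonexpansive even when its value matrix has norm one, so products of these bounds grow exponentially. Existing remedies change the architecture. Large et al. [10] scale the attention output down until the layer is nonexpansive. Newhouse et al. [11] report very large certified constants once such constraints are relaxed. The Lipschitz transformers of Furuya et al. [12] are controlled in the query, but their constant in the context depends on depth. These results leave open whether attention itself compounds errors over many layers.

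We show that the answer depends on the regularity of the score function. Weak, smooth attention does not compound errors. Its squared drift at each node is dominated by a simple random walk, which gives the optimal Frobenius bound $O(\sqrt{kL})$ for any number of heads (Theorem 1). For one head, an attention-mass bound holds with a depth-independent constant up to strength $1/2$ (Theorem 2). In contrast, dot-product attention above strength $1$, and GATv1 at any positive strength, can amplify a single edge flip exponentially (Theorem 3). For GATv1 we find the order of the exponent.

The reason is a balance between two effects of the variance $s^2$ of the features in a neighborhood. Changing the attention weights matters only if $s>0$, but averaging then lowers the squared norm of the features by about $s^2$. A smooth score adds sensitivity of order $s^2$, and the loss of norm pays for it. A corner of size $\kappa$ adds sensitivity of order $\kappa s$, which leaves a net gain of order $\kappa^2$ per layer.

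Our proofs adapt ideas from other fields. Weighting a distance by a concave function of position comes from the theory of harmonic maps with small image [14, 15]. The proof of Theorem 1 parallels small-data arguments for quadratic backward stochastic differential equations [16], and uses the Bellman-function proof of the Carleson embedding theorem [17]. Influence in GNNs with fixed aggregation weights was related to random walks in [13].

## 2 Preliminaries on Graph Attention Networks

**Graphs.** A graph on $N$ nodes is given by a symmetric matrix $S\in\{0,1\}^{N\times N}$ with zero diagonal. Let $\mathcal N_S(i)=\{j:S_{ij}=1\}\cup\{i\}$, $d_i=|\mathcal N_S(i)|$ and $d_{\min}=\min_i d_i\ge1$. The random-walk operator is
$$(Qu)_i=\frac1{d_i}\sum_{j\in\mathcal N_S(i)}u_j .$$
We write $|\cdot|$ for the Euclidean norm and $\|X\|_{2,\infty}=\max_i|X_i|$.

**Definition 2.1 (Attention network).** Layer $\ell$ has finitely many heads $\nu$, each with a continuous score $e^{(\ell)}_\nu$ and a value matrix $W^{(\ell)}_\nu$. It also has a $\lambda_\ell$-Lipschitz map $\rho_\ell$ with $\rho_\ell(0)=0$. The layer sends $H$ to $H'$, where
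$$H_i'=\rho_\ell\Big(\big\Vert_\nu\sum_{j\in\mathcal N_S(i)}P^\nu_{ij}H_jW^{(\ell)}_\nu\Big),\qquad
P^\nu_{ij}=\frac{\exp e^{(\ell)}_\nu(H_i,H_j)}{\sum_{j'\in\mathcal N_S(i)}\exp e^{(\ell)}_\nu(H_i,H_{j'})},$$
and $\Vert_\nu$ denotes concatenation. Applying layers $0,\dots,L-1$ to $X$ gives $\Phi(S,X)$.

Let $W^{(\ell)}$ be the value matrices of layer $\ell$ placed side by side. Fix a bound $B_0>0$ on the norms of the input rows. As in [1], define the radii $B_{\ell+1}=\lambda_\ell\|W^{(\ell)}\|_{op}B_\ell$, which we assume positive.

**Definition 2.2 (Type).** The network has *type* $(A,\beta,\kappa)$ if every rescaled score $e(x,y)=e^{(\ell)}_\nu(B_\ell x,B_\ell y)$ satisfies the following, for all $|x|,|x'|\le1$ and all $y,y',v$:
$$|e(x,y)-e(x,y')|\le A|y-y'|,\tag{1}$$
$$|D(y)-D(y')|\le(\beta|y-y'|+\kappa)\max\{|x-x'|,|v|\},\tag{2}$$
where $D(y):=e(x',y+v)-e(x,y)$.

Thus $A$ bounds the slope of the score, $\beta$ its curvature, and $\kappa$ the size of its corners. The standard scores are listed below and checked in Appendix A. For these scores we call $A$ the *strength*, taking the maximum over layers and heads. The negative slope of LeakyReLU is $\alpha\in[0,1]$.

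| Architecture | Score | Strength $A$ | Type |
|---|---|---|---|
| GATv1 [5] | $\mathrm{LeakyReLU}(a\cdot[xW\Vert yW])$ | $\lvert a\rvert\,\Vert W\Vert_{op}B_\ell$ | $(A,0,\sqrt2(1-\alpha)A)$ |
| GATv2 [6] | $a\cdot\mathrm{LeakyReLU}([x\Vert y]U)$ | $\lvert a\rvert\,\Vert U\Vert_{op}B_\ell$ | $(A,0,\sqrt2(1-\alpha)A)$ |
| Smooth GAT | $\varphi(a\cdot[xW\Vert yW])$ | $\lvert a\rvert\,\Vert W\Vert_{op}B_\ell$ | $(A,\sqrt2A^2,0)$ |
| Dot product | $xMy^\top$ | $\Vert M\Vert_{op}B_\ell^2$ | $(A,A,0)$ |

Here $\varphi$ and $\varphi'$ are both $1$-Lipschitz, as for ELU or softplus. Smoothness concerns only the score. The activation $\rho_\ell$ may always be ReLU.

## 3 Stability of Graph Attention – The main theorems

All proofs are in the appendix.

**Setting.** We evaluate one network on $(S,X)$ and on $(\widehat S,\widehat X)$. The rows of both inputs have norm at most $B_0$. The graphs share their vertex set and differ in $k$ edges, of which $k_i$ meet node $i$. Put $f_i=k_i/d_i$. The degrees and the operator $Q$ always refer to $S$. The *drift* is $\Delta=\|\Phi(S,X)-\Phi(\widehat S,X)\|_F$.

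**Informativeness.** In all cases below, the output rows have norm at most $B_L$, so $\Delta\le U_{\rm diam}:=2\sqrt N B_L$. Following [1], a bound on $\Delta$ is *informative* if it is strictly smaller than $U_{\rm diam}$.

### 3.1 Stability of multi-head attention

**Theorem 1 (Random-walk domination).** Let $\Phi$ have any number of heads and type $(A,\beta,\kappa)$, with $A,\beta\le1/40$ and $\kappa\le\sqrt2/40$. Put $w_i=|X_i-\widehat X_i|^2/B_0^2$. There are weights $\omega_0,\dots,\omega_L\ge0$ of sum one, depending only on $L$ and $\kappa$, such that for every node $i$,
$$|\Phi(S,X)_i-\Phi(\widehat S,\widehat X)_i|^2\le5B_L^2e^{210\kappa^2L}\Big(\sum_{t=0}^L\omega_t(Q^tw)_i+9\sum_{t=0}^{L-1}(Q^tf)_i\Big).\tag{3}$$
In particular,
$$\sum_i d_i\,|\Phi(S,X)_i-\Phi(\widehat S,X)_i|^2\le90\,B_L^2\,kL\,e^{210\kappa^2L}.\tag{4}$$

The theorem covers all four architectures at strength at most $1/40$. For edge deletions, the last sum in (3) is the expected number of times that an $L$-step random walk from $i$ crosses a deleted edge. For smooth scores the exponential factor is absent.

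**Corollary 1.1 (Informativeness and optimality).** Under these assumptions,
$$\Delta\le B_L\sqrt{90kL/d_{\min}}\;e^{105\kappa^2L}.$$
This bound is informative exactly when $45\,kL\,e^{210\kappa^2L}<2Nd_{\min}$.

Conversely, for all $k\ge1$ and $L\ge2$, there is an example with constant scores and $N=2k(L+1)$ in which
$$\Delta\ge\tfrac14B_L\sqrt{kL}\ge U_{\rm diam}/14 .$$

For weak, smooth attention, the worst-case drift is therefore $\Theta(B_L\sqrt{kL})$.

### 3.2 Stability in terms of attention masses

For a single head, much stronger attention can be allowed. Let $H$ be the input to layer $\ell$ in the evaluation on $(S,X)$. Let $r_i$ be the attention mass that node $i$ gives, on $S$, to its removed neighbors. Let $u_i$ be the mass that it gives, on $\widehat S$ and with the same $H$, to its added neighbors. Set $\varepsilon_\ell=\max_i\max\{r_i,u_i\}$.

**Theorem 2 (Attention-mass bound).** For a single-head network of type $(A,\beta,\kappa)$, put $\theta=A^2+2\beta$. Then
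$$\|\Phi(S,X)-\Phi(\widehat S,\widehat X)\|_{2,\infty}\le C_LB_L\Big(\frac{\|X-\widehat X\|_{2,\infty}}{B_0}+2\sum_{\ell=0}^{L-1}\varepsilon_\ell\Big)$$
in each of the following cases:

1. $\theta<1$ and $\kappa=0$, with $C_L=(1-\theta)^{-1/2}$.
2. Dot-product scores of strength $A<1/2$, with $C_L=(1-2A)^{-1/2}$.
3. $\theta<1$, with $C_L=\sqrt{\frac2{1-\theta}}\,\exp\Big(\frac{\kappa^2L}{2(1-\theta)}\Big)$.

Case 1 includes smooth GATs of strength at most $1/2$, and case 3 includes GATv1 of strength below $1$. The resulting bound on $\Delta$ is informative when $C_L\sum_\ell\varepsilon_\ell<1$.

Multiplying layerwise constants cannot give case 2. A node with feature $0$ and many neighbors split evenly between features near $1$ and near $-1$ amplifies a common shift by almost $1+A$ in one layer.

### 3.3 Instability of GATv1 and of strong attention

**Theorem 3 (Exponential instability).** Consider single-head networks with scalar features, $W^{(\ell)}=1$, identity activations and $B_\ell=1$. Let every layer use the same score, of one of two kinds:

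- GATv1 with $\alpha\in[0,1)$ and $a=(-A/\sqrt2,A/\sqrt2)$, where $0<A\le1$. Put $\kappa=\sqrt2(1-\alpha)A$ and $\Lambda=e^{\kappa^2/2000}$.
- The dot product $e(x,y)=Axy$, where $A>1$. Put $\Lambda=A$.

In both cases the following hold.

**(a)** For every $L$, the supremum over graphs of the Lipschitz constant of $X\mapsto\Phi(S,X)$ on the unit ball of $\|\cdot\|_{2,\infty}$ is at least $\Lambda^L$.

**(b)** There is $c>0$, depending only on the score, with the following property. For infinitely many $N$ there are two graphs on $N$ nodes that differ in **one edge**, an input $X$, and a depth $L\le5\log N/\log\Lambda$ such that
$$\Delta\ge c\,\frac{\sqrt N}{\log N}.$$

The GATv1 example is also a GATv2 network. Its features stay in $[0,1]$, so the activation may equally be ReLU or ELU. If $A\le1/40$ and we replace LeakyReLU by ELU in its score, Theorem 1 bounds the drift on the same graphs and at the same depth by $O(\sqrt{\log N})$.

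**Corollary 3.1 (The exponent of GATv1).** Fix $\alpha<1$ and consider single-head GATv1 networks of strength at most $A$ and depth at most $L$, on all graphs. Put $\kappa=\sqrt2(1-\alpha)A$.

1. Let $\mathcal D_L$ be the supremum of $\Delta/B_L$ over single edge flips. For $0<A\le1/40$,
$$\frac{\kappa^2}{20000}\le\limsup_{L\to\infty}\frac{\log\mathcal D_L}{L}\le105\,\kappa^2 .$$
2. Let $\mathcal L_L$ be the supremum of $B_0/B_L$ times the Lipschitz constant in $\|\cdot\|_{2,\infty}$. There are $c_\alpha>0$ and an absolute constant $C$ such that, for every $A>0$,
$$c_\alpha\log(1+A^2)\le\limsup_{L\to\infty}\frac{\log\mathcal L_L}{L}\le C\log(1+A^2).$$

For one flip and large $N$, weak GATv1 thus has an informative bound up to depth of order $\kappa^{-2}\log N$. At a constant multiple of that depth, no bound valid for all graphs can beat $U_{\rm diam}$ by more than a factor $O(\log N)$. Weak, smooth attention has an informative bound up to depth of order $N$.

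## 4 Numerical Comparison

**Setup.** We evaluate the ratio of each bound to $U_{\rm diam}$ on Cora, where $N=2708$ and the closed neighborhoods have between $2$ and $169$ nodes. We take $A=1/40$, $\alpha=0.2$ and $k=1$. The entries are values of the formulas, and no network was trained. For $k$ flips, multiply every entry by $\sqrt k$.

| Bound | $L=2$ | $L=4$ | $L=8$ |
|---|---|---|---|
| GATv1, from [1] | $\ge14$ | $\ge2380$ | $\ge6.7\cdot10^7$ |
| GATv1, Corollary 1.1 | $0.11$ | $0.18$ | $0.36$ |
| Smooth scores, Corollary 1.1 | $0.09$ | $0.13$ | $0.18$ |

**Results.** The new bounds are informative at all three depths. They assume weak attention, whereas the bound of [1] holds at every strength.

## 5 Conclusion and Future Work

Smooth attention has a phase in which errors do not compound with depth, and GATv1 does not. For dot-product attention in the row-wise norm, this phase ends at a strength between $1/2$ and $1$. For the Frobenius drift we only locate its end between $1/40$ and $1$. The exact thresholds remain open.

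Strength is measured against the product of the weight norms, so networks trained without norm control may lie far outside the stable phase. Our unstable examples use dense graphs, and the GATv1 example relies on a mode that changes sign at every layer. We do not know whether weak GATv1 has the same exponent on graphs of bounded degree, or with skip connections.

## References

[1] A. Gany, P. Landrier, B. Cautis, L. V. S. Lakshmanan, S. Maniu. On the informativeness of structural stability bounds for GNNs: GINs versus GATs. arXiv:2611.25603, 2026.

[2] F. Gama, J. Bruna, A. Ribeiro. Stability properties of graph neural networks. *IEEE Trans. Signal Process.* 68, 2020.

[3] H. Kenlay, D. Thanou, X. Dong. On the stability of graph convolutional neural networks under edge rewiring. *ICASSP*, 2021.

[4] Z. Gao, A. Prorok, E. Isufi. On the trade-off between stability and representational capacity in graph neural networks. arXiv:2312.02372, 2023.

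[5] P. Veličković, G. Cucurull, A. Casanova, A. Romero, P. Liò, Y. Bengio. Graph attention networks. *ICLR*, 2018.

[6] S. Brody, U. Alon, E. Yahav. How attentive are graph attention networks? *ICLR*, 2022.

[7] H. Kim, G. Papamakarios, A. Mnih. The Lipschitz constant of self-attention. *ICML*, 2021.

[8] G. Dasoulas, K. Scaman, A. Virmaux. Lipschitz normalization for self-attention layers with application to graph neural networks. *ICML*, 2021.

[9] V. Castin, P. Ablin, G. Peyré. How smooth is attention? *ICML*, 2024.

[10] T. Large, Y. Liu, M. Huh, H. Bahng, P. Isola, J. Bernstein. Scalable optimization in the modular norm. *NeurIPS*, 2024.

[11] L. Newhouse, R. P. Hess, F. Cesista, A. Zahorodnii, J. Bernstein, P. Isola. Training transformers with enforced Lipschitz bounds. arXiv:2507.13338, 2025.

[12] T. Furuya, D. Murari, C.-B. Schönlieb. Approximation theory for Lipschitz continuous transformers. arXiv:2602.15503, 2026.

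[13] K. Xu, C. Li, Y. Tian, T. Sonobe, K. Kawarabayashi, S. Jegelka. Representation learning on graphs with jumping knowledge networks. *ICML*, 2018.

[14] W. Jäger, H. Kaul. Uniqueness and stability of harmonic maps and their Jacobi fields. *Manuscripta Math.* 28, 1979.

[15] W. S. Kendall. Probability, convexity, and harmonic maps with small image I. *Proc. London Math. Soc.* 61, 1990.

[16] R. Tevzadze. Solvability of backward stochastic differential equations with quadratic growth. *Stochastic Process. Appl.* 118, 2008.

[17] F. Nazarov, S. Treil, A. Volberg. Bellman function in stochastic control and harmonic analysis. *Oper. Theory Adv. Appl.* 129, 2001.

---

## Appendix A. Normalization and types

**Normalization.** Divide the input of layer $\ell$ by $B_\ell$, and divide $W^{(\ell)}$ by its operator norm. Replace $\rho_\ell(z)$ by $\rho_\ell(B_\ell\|W^{(\ell)}\|_{op}z)/B_{\ell+1}$, and use the rescaled scores. The output is then divided by $B_L$. So in the proofs we assume that $B_\ell=1$, that $\|W^{(\ell)}\|_{op}\le1$, that each $\rho_\ell$ is $1$-Lipschitz and vanishes at zero, and that the scores satisfy (1) and (2).

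**Types of the standard scores.** Condition (1) follows from Cauchy–Schwarz in each case. For (2), put $R=\max\{|x-x'|,|v|\}$.

For GATv1 and smooth GAT, $D(y)=\varphi(t_y+b)-\varphi(t_y)$, where $\varphi$ is the nonlinearity of the score. Here $b$ does not depend on $y$, $|b|\le\sqrt2AR$, and $|t_y-t_{y'}|\le A|y-y'|$.

- If $\varphi$ is LeakyReLU, then $D(y)$ lies between $\alpha b$ and $b$. Hence $|D(y)-D(y')|\le(1-\alpha)|b|$.
- If $\varphi'$ is $1$-Lipschitz, then $|D(y)-D(y')|\le|b|\,|t_y-t_{y'}|$.

For GATv2, apply the LeakyReLU estimate in each coordinate and use Cauchy–Schwarz. For the dot product, $D(y)-D(y')=B_\ell^2(x'-x)M(y-y')^\top$.

## Appendix B. Stability of multi-head attention

**Setting and notation.** Fix a layer and a node $i$. Let $\mathbb E$ be the *uniform* average over $j\in\mathcal N_S(i)$, and let $\operatorname{sd}(y)^2=\mathbb E|y-\mathbb Ey|^2$. For independent indices $j,j'$,
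$$\operatorname{sd}(y)^2=\tfrac12\mathbb E|y_j-y_{j'}|^2.\tag{5}$$
Put $\eta=e^{1/20}$ and $a=1/38$. Then $\eta A$, $\eta\beta$ and $\bar\kappa:=\eta\kappa/\sqrt2$ are all at most $a$. The *aggregate* at $i$ is the argument of $\rho_\ell$ in Definition 2.1.

### B.1 Preliminary lemmas

**Lemma 4.**

(i) Suppose that $g,g':\mathcal N_S(i)\to\mathbb R$ each have oscillation at most $1/20$. Then the densities $p_g=e^g/\mathbb Ee^g$ satisfy $p_g\le\eta$ and $\operatorname{sd}(p_g-p_{g'})\le\eta\operatorname{sd}(g-g')$.

(ii) Suppose that real functions $q^\nu$ have mean zero and $\operatorname{sd}(q^\nu)\le R$. Then the concatenation of the vectors $\mathbb E[q^\nu yW_\nu]$ has norm at most $R\operatorname{sd}(y)$.

*Proof.* (i) The bound $p\le\eta$ holds along the whole segment from $g'$ to $g$. With $\gamma=g-g'$, the derivative of $p$ along this segment is $p(\gamma-\mathbb E[p\gamma])$. Moreover,
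$$\mathbb E\big[p^2(\gamma-\mathbb E[p\gamma])^2\big]\le\eta\,\mathbb E\big[p(\gamma-\mathbb E[p\gamma])^2\big]\le\eta\,\mathbb E\big[p(\gamma-\mathbb E\gamma)^2\big]\le\eta^2\operatorname{sd}(\gamma)^2 .$$
Integrating along the segment gives the claim.

(ii) Block $\nu$ has norm at most $R\operatorname{sd}(yW_\nu)$, and $\sum_\nu\operatorname{sd}(yW_\nu)^2=\operatorname{sd}(yW)^2\le\operatorname{sd}(y)^2$. ∎

**Lemma 5 (Averaging spends norm).** Suppose that $|h_j|\le1$ for all $j$, and let $s=\operatorname{sd}(h)$. The aggregate $m$ at $i$ satisfies
$$|m|^2\le\mathbb E|h|^2-\tfrac{18}{19}s^2 .$$
In particular, on any graph, all aggregates and representations stay in the unit ball.

*Proof.* By (1) and (5), the scores of each head have oscillation at most $2A\le1/20$ and standard deviation at most $As$. Lemma 4, with $g'=0$ and $q^\nu=p_{g^\nu}-1$, gives $|m|\le|\mathbb Eh|+as^2$. Since $s^2\le1-|\mathbb Eh|^2$, we have $2|\mathbb Eh|+as^2\le2$. Therefore
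$$|m|^2\le|\mathbb Eh|^2+2as^2=\mathbb E|h|^2-(1-2a)s^2 .\qquad∎$$

Let $h$ and $\widehat h$ be the inputs of the layer in the two evaluations, and let $\delta=h-\widehat h$. At node $i$, define
$$w=|\delta_i|^2,\qquad\mu=|\mathbb E\delta|,\qquad\tau=\operatorname{sd}(\delta),\qquad s=\operatorname{sd}(h).$$
Let $w'$ be the squared distance at $i$ after the layer.

**Lemma 6 (One layer).** We have $w'\le\mu^2+\xi$, where
$$\xi:=0.22\,\tau^2+0.1\,s^2\mu^2+0.032\,s^2w+42\kappa^2\mu^2+9f_i .\tag{6}$$

*Proof.* Let $m$, $\widetilde m$ and $\widehat m$ be the aggregates computed from $(S,h)$, $(S,\widehat h)$ and $(\widehat S,\widehat h)$.

*Change of features.* For one head, let $g_j=e(h_i,h_j)$ and $\widehat g_j=e(\widehat h_i,\widehat h_j)$. Insert the intermediate score $\widetilde g_j=e(\widehat h_i,h_j-\mathbb E\delta)$. By (1), $|\widetilde g_j-\widehat g_j|\le A|\delta_j-\mathbb E\delta|$. By (2) and (5),
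$$\operatorname{sd}(\widetilde g-g)\le(\beta s+\kappa/\sqrt2)\max\{\mu,\sqrt w\}.$$
So the corresponding densities $p,\widehat p$ satisfy
$$\operatorname{sd}(p-\widehat p)\le a\tau+(as+\bar\kappa)\max\{\mu,\sqrt w\},\qquad\operatorname{sd}(\widehat p-1)\le a\widehat s,$$
where $\widehat s=\operatorname{sd}(\widehat h)\le\min\{1,s+\tau\}$.

Now use the identity $ph-\widehat p\,\widehat h=\delta+(\widehat p-1)\delta+(p-\widehat p)h$ and Lemma 4(ii). With $Z=s\max\{\mu,\sqrt w\}$, we obtain
$$|m-\widetilde m|\le\mu+r,\qquad r:=a(\widehat s+s)\tau+(as+\bar\kappa)Z .$$
Since $\mu\le2$, $s\le1$ and $\bar\kappa\le a$,
$$\begin{aligned}
2a\mu(\widehat s+s)\tau&\le4a\,s\mu\tau+4a\tau^2\le a(s^2\mu^2+8\tau^2),\\
2a\,s\mu Z&\le a(2s^2\mu^2+\tfrac12s^2w),\\
2\bar\kappa\mu Z&\le\tfrac a2Z^2+\tfrac{2\bar\kappa^2}a\mu^2,\\
r^2&\le8a^2(\tau^2+Z^2).
\end{aligned}$$
Add these inequalities and use $Z^2\le s^2\mu^2+s^2w$. This gives
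$$2\mu r+r^2\le a(8+8a)\tau^2+a(3.5+8a)s^2\mu^2+a(1+8a)s^2w+38\eta^2\kappa^2\mu^2 .$$
Each coefficient is at most the corresponding one in (6).

*Change of graph.* For head $\nu$, put $q_j=\exp e_\nu(\widehat h_i,\widehat h_j)$. The sum of $q_j(\widehat h_jW_\nu-\widehat m^\nu)$ over $\mathcal N_{\widehat S}(i)$ is zero. Hence
$$\widetilde m^\nu-\widehat m^\nu=\sum_{j\in\mathcal N_S(i)\triangle\mathcal N_{\widehat S}(i)}\pm\frac{q_j}{\sum_{j'\in\mathcal N_S(i)}q_{j'}}\,(\widehat h_jW_\nu-\widehat m^\nu).$$
In every head, each fraction is at most $\eta/d_i$. Also $|\widehat h_jW-\widehat m|\le2$. Thus $|\widetilde m-\widehat m|\le2\eta f_i$.

All three aggregates lie in the unit ball, so
$$w'\le|m-\widehat m|^2\le|m-\widetilde m|^2+4|\widetilde m-\widehat m|\le(\mu+r)^2+9f_i .\qquad∎$$

From now on, a subscript $t$ is a layer index. The quantities $w_t,\mu_t,\tau_t,s_t,\xi_t$ are functions on the nodes, and products and inequalities are entrywise. For a sequence $u$ of such functions, write
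$$G_t(u)=\sum_{r=0}^{t-1}Q^{t-1-r}u_r .$$

**Lemma 7 (Carleson embedding).** Let $y_t,\zeta_t\ge0$ satisfy $y_{t+1}^2\le o_t:=(Qy_t)^2+\zeta_t$. Then
$$G_t(s^2o)\le\tfrac{38}9\big(Q^t(y_0^2)+G_t(\zeta)\big).$$

*Proof.* Put $b_t=2-|h_t|^2$, which takes values in $[1,2]$. Lemma 5 gives $b_{t+1}\ge Qb_t+\frac{18}{19}s_t^2$, and hence
$$\frac1{Qb_t}-\frac1{b_{t+1}}\ge\frac9{38}s_t^2 .$$
By Cauchy–Schwarz, $(Qy_t)^2\le Q(y_t^2/b_t)\,Qb_t$. Therefore
$$\frac{y_{t+1}^2}{b_{t+1}}+\frac9{38}s_t^2o_t\le\frac{o_t}{Qb_t}\le Q\Big(\frac{y_t^2}{b_t}\Big)+\zeta_t .$$
Iterate this inequality and use $b_0\ge1$. ∎

### B.2 Complete structural stability guarantee

*Proof of Theorem 1.* Define $U_t=Q^tw_0+G_t(\xi)$. We bound each contribution to $G_t(\xi)$ in terms of $U$.

Since $\mu_t^2=Qw_t-\tau_t^2$, Lemma 6 gives $w_{t+1}+\tau_t^2\le Qw_t+\xi_t$. Iterating,
$$w_t+G_t(\tau^2)\le U_t .\tag{7}$$

Since $\mu_t\le Q\sqrt{w_t}$, Lemma 7 applies with $y_t=\sqrt{w_t}$ and $\zeta=\xi$. In this case $o_t\ge\mu_t^2$, so
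$$G_t(s^2\mu^2)\le\tfrac{38}9U_t .\tag{8}$$

Lemma 7 also applies to the same sequence delayed by one layer. Take $y_0=0$ and $\zeta_0=w_0$, and for $t\ge1$ take $y_t=\sqrt{w_{t-1}}$ and $\zeta_t=\xi_{t-1}$. Then $o_t\ge w_t$ and $G_t(\zeta)=U_{t-1}$, so
$$G_t(s^2w)\le\tfrac{38}9U_{t-1}\qquad(t\ge1).\tag{9}$$

Finally, $\mu_r^2\le Qw_r\le QU_r$. Put $\Gamma_t=\sum_{r<t}Q^rf$. We insert (7)–(9) into (6), noting that $0.22+0.1\cdot\frac{38}9\le0.65$ and $0.032\cdot\frac{38}9\le0.15$. For $t\ge1$ this gives
$$0.35\,U_t\le Q^tw_0+9\Gamma_t+0.15\,U_{t-1}+42\kappa^2\sum_{r<t}Q^{t-r}U_r .\tag{10}$$

To solve this recurrence, let $c_t=5(1+210\kappa^2)^t$. It satisfies $0.2\,c_t=1+42\kappa^2\sum_{r<t}c_r$. Define polynomials by $R_0=1$ and
$$0.35\,R_t(z)=z^t+0.15\,R_{t-1}(z)+42\kappa^2\sum_{r<t}z^{t-r}R_r(z).$$
By induction, $R_t$ has nonnegative coefficients and degree at most $t$, and $R_t(1)\le c_t$. Since $\Gamma_{t-1}\le\Gamma_t$ and $Q^{t-r}\Gamma_r\le\Gamma_t$, induction in (10) gives
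$$U_t\le R_t(Q)w_0+9c_t\Gamma_t .$$
Together with (7), this proves (3), where the $\omega_t$ are the coefficients of $R_L/R_L(1)$.

For (4), multiply (3) by $d_i$ and sum over $i$. Symmetry of $S$ gives $\sum_id_i(Qu)_i=\sum_id_iu_i$, and $\sum_id_if_i=2k$. ∎

*Proof of Corollary 1.1.* The upper bound and the criterion follow from (4).

For the converse, use constant scores, $W=1$, identity activations and $B_0=1$. Take $k$ disjoint pairs of stars with $L$ leaves each. In each pair, give all nodes of one star the feature $1$ and all nodes of the other the feature $-1$. These features are fixed by every layer. Obtain $\widehat S$ by joining the two centers of each pair.

By symmetry, the two stars keep opposite features. In the positive star, the center value $x_t$ and the leaf value $y_t$ satisfy
$$x_{t+1}=\frac L{L+2}\,y_t,\qquad y_{t+1}=\frac{x_t+y_t}2 .$$
Thus $y_0=y_1=1$ and $y_{t+1}=\frac12\big(y_t+\frac L{L+2}y_{t-1}\big)$. By induction $y_t$ is nonincreasing, so $y_{t+1}\le\big(1-\frac1{L+2}\big)y_{t-1}$. For $L\ge2$, this gives
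$$y_L\le e^{-\lfloor L/2\rfloor/(L+2)}\le e^{-1/5}.$$
The $2kL$ leaves therefore give $\Delta\ge(1-e^{-1/5})\sqrt{2kL}\ge\frac14\sqrt{kL}$. Finally, $U_{\rm diam}\le2\sqrt{3kL}\le\frac{14}4\sqrt{kL}$. ∎

## Appendix C. Stability in terms of attention masses

With one head, we absorb $W$ into $\rho$. The aggregate is then a convex combination of the features, so all features stay in the unit ball.

We may assume that the scores are smooth. Indeed, replace $e(x,y)$ by the average of $e((1-\epsilon)x+\epsilon U,\,y+\epsilon V)$, where $(U,V)$ has a smooth density supported in a product of unit balls. This preserves (1) and (2), and the outputs converge as $\epsilon\to0$. For a smooth score, (1) and (2) imply $|\nabla_2e|\le A$ and
$$\sum_{n=1}^2|\nabla_ne(x,y)-\nabla_ne(x,y')|\le\beta|y-y'|+\kappa .\tag{11}$$

Fix $c>1$ and put $g(x)=\sqrt{c-|x|^2}$.

**Lemma 8 (A weighted derivative bound).** Let the features move with velocities satisfying $|\dot h_j|\le R\,g(h_j)$ for all $j$. If $\theta c<1$, every aggregate satisfies
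$$|\dot m|\le R\,g(m)\Big(1+\frac{\kappa^2c}{4(1-\theta c)}\Big).$$
For dot-product scores with $0<A<1/2$ and $c=1/(2A)$, we have $|\dot m|\le R\,g(m)$.

*Proof.* We may take $R=1$. In this proof, $\mathbb E$ is the *attention-weighted* average at node $i$. Put
$$m=\mathbb Eh_j,\qquad z_j=h_j-m,\qquad s^2=\mathbb E|z_j|^2,\qquad t=s/g(m).$$
Then $\mathbb E\,g(h_j)^2=g(m)^2(1-t^2)$. Also $s\le\sqrt c\,t$.

Write $e_j=e(h_i,h_j)$. Differentiating the softmax gives
$$\dot m=\mathbb E\dot h_j+\mathbb E[z_j\dot e_j].\tag{12}$$
Hence, for a unit vector $u$,
$$\langle u,\dot m\rangle=\mathbb E\big\langle\dot h_j,\;u+\langle u,z_j\rangle\nabla_2e_j\big\rangle+\big\langle\dot h_i,\;\mathbb E[\langle u,z_j\rangle\nabla_1e_j]\big\rangle .$$
Let $\gamma_n=|\mathbb E[\langle u,z_j\rangle\nabla_ne_j]|$. Writing these covariances with two independent indices and using (11),
$$\gamma_1+\gamma_2\le\tfrac12\mathbb E\big[|h_j-h_{j'}|\,(\beta|h_j-h_{j'}|+\kappa)\big]\le\beta s^2+\kappa s/\sqrt2 .$$
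Moreover, $\mathbb E|u+\langle u,z_j\rangle\nabla_2e_j|^2\le1+2\gamma_2+A^2s^2$. Cauchy–Schwarz and the inequality of arithmetic and geometric means now give
$$\begin{aligned}
\frac{\langle u,\dot m\rangle}{g(m)}&\le\sqrt{(1-t^2)(1+2\gamma_2+A^2s^2)}+\frac{g(h_i)}{g(m)}\gamma_1\\
&\le1-\frac{t^2}2+\frac{A^2s^2}2+\gamma_2+\frac{g(h_i)}{g(m)}\gamma_1 .
\end{aligned}\tag{13}$$
Since $g\le\sqrt c$, the last two terms sum to at most
$$\frac{\sqrt c}{g(m)}(\gamma_1+\gamma_2)\le\beta ct^2+\kappa\sqrt{c/2}\;t .$$
So (13) is at most $1-\frac12(1-\theta c)t^2+\kappa\sqrt{c/2}\,t$. Maximizing over $t$ proves the first claim.

For the dot product, $\nabla_2e_j$ does not depend on $j$ and has norm at most $A|h_i|$. Thus $\gamma_2=0$, $\gamma_1\le As^2$, and $A^2s^2$ in (13) may be replaced by $A^2|h_i|^2s^2$. Since $\sqrt c\,g(h_i)\le c-\frac12|h_i|^2$, the right side of (13) is then at most
$$1+t^2\Big(-\frac12+Ac+\frac{A|h_i|^2}2(Ac-1)\Big).$$
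This is at most $1$ when $Ac=1/2$. ∎

*Proof of Theorem 2.* First fix the graph, and move the input along the segment from $X$ to $\widehat X$ in unit time. All representations are Lipschitz in time, hence differentiable almost everywhere. At the input, $|\dot h_j|\le R\,g(h_j)$ holds with $R=\|X-\widehat X\|_{2,\infty}/\sqrt{c-1}$.

The map $\rho$ does not increase speeds. Also $g(\rho(m))\ge g(m)$, because $|\rho(m)|\le|m|$. So Lemma 8 can be iterated through the layers. Since $g\le\sqrt c$, any block of at most $L$ consecutive layers has Lipschitz constant at most
$$\sqrt{\frac c{c-1}}\,\exp\Big(\frac{\kappa^2cL}{4(1-\theta c)}\Big).$$
In case 1, let $c\uparrow1/\theta$. In case 3, take $c=2/(1+\theta)$. In case 2, take $c=1/(2A)$ and use the second claim of Lemma 8, which removes the exponential factor. (The value $A=0$ is covered by case 1.) Each choice gives the stated $C_L$.

Now change the graph. Let $Y_\ell$ be the output when, starting from $X$, the first $\ell$ layers use $S$ and the remaining ones use $\widehat S$. The computations of $Y_\ell$ and $Y_{\ell+1}$ feed the same features to layer $\ell$.

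At that layer, the two attention rows of node $i$ are proportional on the common neighbors. Their $\ell_1$ distance is therefore $r_i+u_i+|r_i-u_i|=2\max\{r_i,u_i\}$, an identity from [1]. So the two outputs of layer $\ell$ differ by at most $2\varepsilon_\ell$ in each row, and
$$\|Y_{\ell+1}-Y_\ell\|_{2,\infty}\le2C_L\varepsilon_\ell .$$
Sum over $\ell$, and then compare $Y_0=\Phi(\widehat S,X)$ with $\Phi(\widehat S,\widehat X)$. ∎

**Remark (Scope).** Neither (3) nor Theorem 2 uses the symmetry of $S$, so both hold for directed masks, including causal ones. Since $g$ is concave, the bound $|\dot h|\le R\,g(h)$ is preserved by convex combinations. In normalized units, the Lipschitz bound of Theorem 2 therefore also holds with convex residual connections and with averaged heads.

## Appendix D. Instability

### D.1 Blow-up graphs

A *blow-up graph* has its vertices divided into classes. Each class is a clique or an independent set, and any two classes are either completely joined or not joined at all. Let $n_{pq}$ be the number of vertices of class $q$ in the closed neighborhood of a vertex of class $p$.

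Features that are constant on classes remain so. On such features, a layer of Theorem 3 acts by
$$F_p(x)=\sum_qP_{pq}x_q,\qquad P_{pq}=\frac{n_{pq}\exp e(x_p,x_q)}{\sum_rn_{pr}\exp e(x_p,x_r)} .$$
The map $F$ is Lipschitz on bounded sets, uniformly in the class sizes. Wherever the coordinates of $x$ are distinct,
$$\frac{\partial F_p}{\partial x_r}=P_{pr}+\sum_qP_{pq}\,(x_q-F_p)\,\frac{\partial}{\partial x_r}\big[e(x_p,x_q)\big].\tag{14}$$

We use the following mean value fact. Suppose that, almost everywhere on an open box, the Jacobian of a Lipschitz map $F$ lies in a closed ball of matrices. Then for $x,x'$ in the box, $F(x)-F(x')=J'(x-x')$ for some $J'$ in that ball. To see this, mollify $F$, integrate along the segment and pass to the limit.

We consider sequences of blow-up graphs $G_m$, indexed by infinitely many integers $m$, with a fixed set of classes and a fixed nonconstant vector $x^*$ with entries in $[-1,1]$. Limits of Jacobians are taken as $m\to\infty$ and $x\to x^*$.

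We say that a class $p$ is *dominated* by a class $K$ if $n_{pK}/\sum_qn_{pq}\to1$. In that case $P_{pK}\to1$ and $F_p-x_K\to0$. By (14), row $p$ of the Jacobian then tends to the unit vector at $K$.

### D.2 From an unstable eigenvalue to one edge flip

The next lemma is the usual invariant-cone argument of hyperbolic dynamics.

**Lemma 9.** Let $\psi J=\lambda\psi$ with $\psi$ and $\lambda$ real and $|\lambda|>1$, and let $\psi\cdot u\ne0$. There are $\epsilon_0,c_0>0$ such that, whenever $\|J_t-J\|_{op}\le\epsilon_0$ for all $t$,
$$|J_{T-1}\cdots J_0u|\ge c_0|\lambda|^{T/2}\qquad\text{for all }T\ge0 .$$

*Proof.* Choose $r\in(|\lambda|^{1/2},|\lambda|)$ that is not the modulus of an eigenvalue. Split the space into invariant subspaces $V_+\oplus V_-$, for the eigenvalues of modulus above and below $r$. Choose norms such that $\|Jx\|\ge r_+\|x\|$ on $V_+$ and $\|Jx\|\le r_-\|x\|$ on $V_-$, with $r_-<r<r_+$.

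The functional $\psi$ vanishes on $V_-$, so $u$ has a nonzero component in $V_+$. Hence some $J^{t_0}u$ lies in the open cone $\|x_-\|<\|x_+\|$. For small $\epsilon_0$, the same holds for all perturbed products of length $t_0$, and the iterates up to that time are bounded away from zero.

For small $\epsilon_0$ and $x$ in the closed cone, we also have
$$\|(J_tx)_+\|\ge r\|x_+\|\ge\|(J_tx)_-\|.$$
So the cone is preserved, and the $V_+$ component grows by a factor of at least $r$ at every later step. ∎

**Lemma 10 (Amplification).** Suppose that the graphs $G_m$ satisfy the following.

- **(H1)** Every class has at least $m$ vertices, and there are $O(m\log^2m)$ vertices in total.
- **(H2)** The Jacobian of $F$ tends to a matrix $J$.
- **(H3)** For every $C$, $\max_{t\le C\log m}|F^t(x^*)-x^*|\to0$.
- **(H4)** Some clique class $K$ dominates itself. Either $e$ is continuously differentiable, or $K$ dominates every class joined to it.
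- **(H5)** $J$ has a real left eigenvector $\psi$ with eigenvalue $\lambda$, where $|\lambda|>1$ and $\psi_K\ne0$.

Then Theorem 3(b) holds with $|\lambda|$ in place of $\Lambda$.

*Proof.* Let $S$ be $G_m$ together with an isolated vertex $z$. Obtain $\widehat S$ by joining $z$ to one vertex $v\in K$. We regard $v$ and $z$ as two new classes, with $x^*_v=x^*_z=x^*_K$. We keep the name $K$ for the rest of the clique, and call the original classes *large*. Let $M$ be the size of $K$.

*The rescaled Jacobian on $\widehat S$.* In differences of feature vectors, divide the $v$ coordinate by $M$ and the $z$ coordinate by $M^2$. By (14), the Jacobian in these coordinates tends to a matrix $\widetilde J$ with the following entries.

- For large $p$ and $q$, $\widetilde J_{pq}=J_{pq}$, because $v$ receives weight $O(1/M)$.
- For large $p$, $\widetilde J_{pv}=J_{pK}$. Indeed, $MP_{pv}-P_{pK}\to0$. By (H4), the factors multiplying these weights in (14) have the same limit for $v$ and for $K$.
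- $\widetilde J_{vz}=1$, because $MP_{vz}\to1$ and $x_z-F_v\to0$.
- $\widetilde J_{zz}=1/2$, because $P_{zz}\to1/2$ and $x_z-x_v\to0$.
- $\widetilde J_{vv}=0$, because $K$ dominates $v$.
- Every other entry is identically zero or $O(1/M)$, so its limit is zero.

Setting $\psi_v=\psi_K$ and $\psi_z=\psi_K/(\lambda-\frac12)$ extends $\psi$ to a left eigenvector of $\widetilde J$ with $\psi_z\ne0$. Apply Lemma 9 with $u$ the unit vector at $z$. Choose a small $\epsilon>0$ such that, for large $m$, the rescaled Jacobian is within $\epsilon_0$ of $\widetilde J$ almost everywhere on the box of radius $3\epsilon$ around $x^*$.

*One of two orbits escapes.* Consider two inputs that equal $x^*$ away from $z$. At $z$, the first has the value $x_K^*$. The second has a value in $[\min x^*,\max x^*]$ at distance $\epsilon$ from $x_K^*$.

Suppose that, on $\widehat S$, both orbits keep all large coordinates within $\epsilon$ of $x^*$ up to time $T$. The new value at $v$ is always $x_K+o(1)$, and the new value at $z$ is a convex combination of $x_v$ and $x_z$. So these two coordinates stay within $2\epsilon$ of $x^*$. The mean value fact and Lemma 9 give
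$$c_0|\lambda|^{T/2}\,\epsilon M^{-2}\le C'\epsilon,$$
with $C'$ independent of $m$. Thus $T\le4\log M/\log|\lambda|+O(1)$. For large $m$, there is therefore a depth $L\le5\log N/\log|\lambda|$ at which one of the two orbits has a large coordinate more than $\epsilon$ away from $x^*$. Let $X$ be the input of that orbit.

*Comparison with $S$.* On $S$, the feature of $z$ affects no other vertex. By (H3), all large coordinates at depth $L$ are within $\epsilon/2$ of $x^*$. So the two outputs differ by at least $\epsilon/2$ on at least $m-1$ vertices. By (H1),
$$\Delta\ge\frac\epsilon2\sqrt{m-1}\ge c\,\frac{\sqrt N}{\log N}.\qquad∎$$

### D.3 The dot-product example

Take an independent class $I$ of size $m$. Join it to two cliques $K_+$ and $K_-$, each of size $m\lceil\log^2m\rceil$, that are not joined to each other. Let $x^*=(0,1,-1)$, in this order. By (14),
$$J=\begin{pmatrix}A&\frac12&\frac12\\0&1&0\\0&0&1\end{pmatrix}.$$
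The vector $\psi=\big(1,\frac1{2(A-1)},\frac1{2(A-1)}\big)$ satisfies $\psi J=A\psi$. Along the orbit of $x^*$, symmetry keeps $x_I=0$, and each clique moves by $O(\log^{-2}m)$ per layer. Hence (H1)–(H5) hold with $\lambda=A$.

### D.4 The GATv1 example

Put $b=A/\sqrt2$. Then $e(x,y)=\mathrm{LeakyReLU}(b(y-x))$ and $(1-\alpha)b=\kappa/2$.

**The graph.** Let $n=\lceil80/\kappa\rceil$. Since $\kappa\le\sqrt2$, we have $n\le82/\kappa$. Choose $\sigma\in[\frac1{2n},\frac1n]$ such that
$$q:=e^{-(1+\alpha)b\sigma/2}$$
is rational.

For $0\le p\le n$ and $s=\pm1$, take an independent class $(p,s)$ of size $mq^{p-n}$. Here $m$ ranges over the integers for which all these sizes are integers. Join $(p,s)$ to $(p',-s)$ whenever $|p-p'|\le1$.

Join each of the four *end* classes $(0,s)$ and $(n,s)$ to its own clique of size $m\lceil\log^2m\rceil$. The classes with $0<p<n$ are called *interior*. Give class $(p,s)$ the feature $x^*_{(p,s)}=p\sigma$, and give each clique the feature of its end class.

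Each clique dominates itself and its end class. So (H1) and (H4) hold, and the Jacobian rows of the cliques and end classes tend to unit vectors at the cliques.

**The Jacobian.** Put $j=\kappa\sigma/2$. At $x^*$, an interior class gives the levels $p+1$, $p$ and $p-1$ of the opposite side weights in the ratio
$$qe^{b\sigma}:1:q^{-1}e^{-\alpha b\sigma}\;=\;e^{j/2}:1:e^{j/2}.$$
So $F(x^*)$ equals $x^*$ exactly on the interior classes. The self-loop has weight $O(1/m)$.

Let $\omega=e^{j/2}/(1+2e^{j/2})$, which lies in $[\frac13,\frac12)$. By (14), the row of an interior class $(p,s)$ has the following nonzero limits.

| Column | $(p+1,-s)$ | $(p-1,-s)$ | $(p,-s)$ | $(p,s)$ |
|---|---|---|---|---|
| Entry of $J$ | $\omega(1+b\sigma)$ | $\omega(1-\alpha b\sigma)$ | $1-2\omega$ | $-\omega j$ |

The score between $(p,s)$ and $(p,-s)$ sits at the corner of LeakyReLU. In (14), its bounded derivative is multiplied by $x_{(p,-s)}-F_{(p,s)}$, which tends to zero. So the limits exist, and (H2) holds.

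The diagonal entry is $\omega\sigma(-b)+\omega(-\sigma)(-\alpha b)=-\omega j$. It is nonzero precisely because the two slopes of LeakyReLU differ.

**The unstable eigenvalue.** On vectors of the form $(p,s)\mapsto s\,y_p$, the interior block of $J$ acts as $y\mapsto-Ty$. Here $T$ is the tridiagonal Toeplitz matrix of size $n-1$ with diagonal $1-2\omega+\omega j$, superdiagonal $\omega(1+b\sigma)$ and subdiagonal $\omega(1-\alpha b\sigma)$. Its Perron eigenvalue is
$$\Lambda_*=1-2\omega+\omega j+2\omega\sqrt{(1+b\sigma)(1-\alpha b\sigma)}\,\cos(\pi/n).$$
The product under the root is $1+\sigma(\kappa/2-\alpha b^2\sigma)$. It is at least $1$, because $\sigma\le\kappa/80$ and $b\le1$. Also $j\ge\kappa/(4n)$ and $\pi^2/n^2\le\kappa/(8n)$. Hence
$$\Lambda_*\ge1+\omega\Big(j-\frac{\pi^2}{n^2}\Big)\ge1+\frac\kappa{24n}\ge1+\frac{\kappa^2}{1968}\ge e^{\kappa^2/2000}.$$

Let $y>0$ be a left Perron vector of $T$, and put $\lambda=-\Lambda_*$. Set $\psi_{(p,s)}=s\,y_p$ on the interior classes. For an end class $E$ with clique $K$, let $I$ be the unique interior class joined to $E$, and set
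$$\psi_E=\frac{\psi_IJ_{IE}}\lambda,\qquad\psi_K=\frac{\psi_E}{\lambda-1}.$$
Then $\psi J=\lambda\psi$ and $\psi_K\ne0$. This is (H5).

**The unperturbed orbit.** The orbit of $x^*$ is invariant under $s\mapsto-s$. Each clique moves by $O(\log^{-2}m)$ per layer, and each end class is within $O(\log^{-2}m)$ of the previous value of its clique. For $O(\log m)$ layers, these coordinates therefore stay within $O(1/\log m)$ of $x^*$.

On symmetric vectors, the interior block of $J$ acts as the matrix $T_0=T-2\omega jI$. Since $j\le1/40$, its diagonal $1-2\omega-\omega j$ is positive. So $T_0$ is nonnegative and irreducible. Its row sums equal $1$, except that the first and last are smaller. It thus has spectral radius below $1$, and it is a strict contraction in some norm.

Let $y_t$ be the deviation from $x^*$ on the interior levels. By the mean value fact,
$$y_{t+1}=(T_0+E_t)y_t+O(1/\log m),\qquad y_0=0,$$
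where $E_t$ is as small as we wish, provided that $m$ is large and the orbit is in a small fixed neighborhood of $x^*$. Induction gives $y_t=O(1/\log m)$ for $t=O(\log m)$. This is (H3).

### D.5 Conclusion of the proofs

*Proof of Theorem 3.* Part (b) follows from Lemma 10 and the two examples.

For (a), note that in both examples $J$ has a right eigenvector $u$ with eigenvalue of modulus at least $\Lambda$, supported on classes where $|x^*_p|<1$. For the dot product, $u$ is the unit vector at $I$. For GATv1, it is $(p,s)\mapsto s\,y_p$ on the interior classes and zero elsewhere, where $y$ is a right Perron vector of $T$.

Fix $L$. Since $F(x^*)\to x^*$ and the maps $F$ are uniformly Lipschitz, the first $L$ iterates of both $x^*$ and $x^*+\epsilon u$ tend to $x^*$ as $m\to\infty$ and $\epsilon\to0$. By (H2) and the mean value fact,
$$\frac{F^L(x^*+\epsilon u)-F^L(x^*)}\epsilon\longrightarrow J^Lu .$$
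So the supremum of the Lipschitz constants is at least $\Lambda^L$. ∎

*Proof of Corollary 3.1.* In part 1, the upper bound is Corollary 1.1. For the lower bound, take $L=\lceil5\log N/\log\Lambda\rceil$ along the values of $N$ in Theorem 3(b). The limit superior is then at least $\frac1{10}\log\Lambda=\kappa^2/20000$.

In part 2, write $\chi(A)$ for the limit superior. It is nondecreasing in $A$.

For $A\le1/2$, case 3 of Theorem 2 gives $\chi(A)\le\frac43A^2$. For any $A$, we have $|\dot e_j|\le\sqrt2A\max_{j'}|\dot h_{j'}|$ and $\mathbb E|z_j|\le1$ in (12). Hence $\chi(A)\le\log(1+\sqrt2A)$. These two estimates give the upper bound.

For $A\le1$, Theorem 3(a) gives $\chi(A)\ge\kappa^2/2000$. For large $A$, use the graph of Section D.4 with $n=2$. The proofs of (H2) and of $F(x^*)\to x^*$ hold for every $b$, and these are all that the proof of Theorem 3(a) needs. Now $T$ is the scalar
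$$1-2\omega+\omega j\ge j/3\ge\kappa/24,$$
so $\chi(A)\ge\log(\kappa/24)$. Together with monotonicity, these two estimates give $\chi(A)\ge c_\alpha\log(1+A^2)$ for all $A>0$. ∎
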